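# Approaching the Floor of an Insufficient Feedback Channel: A Classification of Rustichini's Regret in Finite Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When feedback does not determine the loss, a learner faces a floor that no amount of data removes. Rustichini's regret is the cumulative excess over that floor. Finite games were known in which it grows as $n^{1/2}$, $n^{4/7}$ and $n^{2/3}$, but the set of possible exponents was not known. We determine this set. Up to a factor $\log^2 n$, the minimax regret of a finite game is either bounded or of order $n^{1/(1+x)}$. Here $x$ is the maximum of a finite set of nonnegative numbers that contains $0$ and in which every other element equals $(1+y'+y'')/2$ for some elements $y',y''$. Every such $x>0$ occurs in a game with deterministic binary signals. Consequently the exponents above $1/2$ are exactly $2/3,\,4/7,\,8/15,\dots$, none lies strictly between $8/17$ and $1/2$, and every rational in $(0,2/5]$ occurs.

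## I. Introduction

A learner supervised through labels or judgments sees its task through a channel. Rodriguez Dominguez [1] argues that persistent errors are a property of this channel. If the loss does not factor through it, then situations with different losses look alike, and an error floor follows. Auxiliary channels can restore the missing information.

That analysis concerns the limit of infinite data. In a sequential problem the learner also chooses which channel to consult, and pays for the choice. This is partial monitoring. Rustichini [2] identified the floor in that setting and proved that it can be approached. The remaining question is quantitative:

> *At which rates can a learner approach the floor of a finite, insufficient feedback channel?*

For ordinary regret, finite games have only the exponents $0$, $1/2$, $2/3$ and $1$ [3]. Lattimore [4] found a finite game whose Rustichini regret has exponent $4/7$. This showed that the classical list does not carry over, and left the correct list open.

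We answer the question by studying the price of information. When the loss does not factor through the feedback, as in [1], the cost of consulting one channel can depend on what is still unknown about a second, and its noise level on what is unknown about a third. These dependencies produce the recursion $y=(1+y'+y'')/2$, and we show that it accounts for every exponent.

Our contributions are:

- A modulus that determines the minimax regret of every finite game within a factor $\log^2 n$, against adaptive opponents.
- A proof that the exponent of this modulus always obeys the recursion.
- A game with deterministic binary signals for every solution of the recursion.
- The complete list of exponents above $1/2$, a gap below $1/2$, and all rational exponents up to $2/5$.

Section II discusses earlier work. Section III states the theorem. Section IV shows that every game has an exponent of the stated form, and Section V attains each one. Section VI gives examples, and Section VII concludes.

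## II. Related Work

Rustichini [2] proved that his regret can be made sublinear. Lugosi, Mannor and Stoltz [5] gave explicit rates, and Perchet [6] obtained the worst-case exponent $2/3$. The polyhedral structure in Lemma 1 is known from this line of work [6], [7]. These results treat the hardest games or particular subclasses, whereas we treat each game.

The closest work is Lattimore's [4], which studies the exponent through a generalized information ratio and gives the $4/7$ example. To our knowledge, no positive exponents other than $1/2$, $4/7$ and $2/3$ had been established. The continuation $8/15,16/31,\dots$ is a natural guess from that example, and the same sequence appears in batched bandits [8]. Our contribution is the proof that these values occur, that no others above $1/2$ do, and the classification below $1/2$. We use no result of [4].

Our upper bound follows the route through minimax duality and Bayesian information gain [9], [10]. Trading regret against Hellinger distance is the principle of the decision-estimation coefficient [11]. Unlike an information ratio, our modulus does not weight hypotheses by their probabilities. The proof uses this feature to reach exponents below $1/2$.

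Puiseux expansions entered game theory with Bewley and Kohlberg [12]. The operation $(1+y'+y'')/2$, restricted to $|y'-y''|<1$, generates the fusible numbers of Erickson, Nivasch and Xu [13]. Our sets drop that restriction and allow circular definitions.

## III. Formal Framework and Classification Theorem

### A. Channel, Floor, and Gap

A finite game has finite sets $A$ of actions, $Z$ of outcomes and $\Sigma$ of signals. It has losses $L(a,z)\in\mathbb R$ and signal laws $S_{z,a}\in\Delta(\Sigma)$. We extend $L$ linearly to mixed actions $\pi\in\Delta(A)$. Write $S_z=(S_{z,a})_{a\in A}$ and $\mathcal S=\operatorname{conv}\{S_z:z\in Z\}$.

The *fiber* of $s\in\mathcal S$ is the set of $\nu\in\Delta(Z)$ with $\sum_z\nu_zS_z=s$. No action distinguishes two members of a fiber. Define

$$V(\pi,s)=\max_{\nu\text{ in the fiber of }s}\ \sum_z\nu_zL(\pi,z),\qquad V^*(s)=\min_\pi V(\pi,s).$$

We call $V^*$ the *floor* and $G(\pi,s)=V(\pi,s)-V^*(s)$ the *gap*. The function $V$ is convex in $\pi$ and concave in $s$, so $V^*$ is concave.

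### B. Learners and Assumptions

**Assumption 1 (Feedback through the channel).** In round $t$ the learner draws $a_t\sim\pi_t$ and sees $\sigma_t\sim S_{z_t,a_t}$. Its mixed action $\pi_t$ is a function of the earlier observations $o_r=(a_r,\sigma_r)$, $r<t$. It knows the game and the horizon $n$.

**Assumption 2 (Adaptive opponent).** The opponent chooses $z_t$ from the earlier observations and its own randomness, without seeing $a_t$.

The minimax Rustichini regret is

$$R_n=\inf_{\text{learner}}\ \sup_{\text{opponent}}\ \mathbb E\Big[\sum_{t=1}^nL(a_t,z_t)-nV^*\Big(\frac1n\sum_{t=1}^nS_{z_t}\Big)\Big].$$

If expected losses are constant on fibers, this is ordinary regret.

Constants $c,C,\kappa>0$ depend only on the game, and $c,C$ may change from line to line. We write $H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$. We use the standard facts that $H$ is a metric, that $\mathrm{TV}\le H$ and $H^2\le\mathrm{KL}$, and that for numbers $p,q\ge0$, not both zero,

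$$\frac{(p-q)^2}{2(p+q)}\le(\sqrt p-\sqrt q)^2\le\frac{(p-q)^2}{p+q}.\tag{1}$$

### C. The Classification

Call a finite set $Y\subset[0,\infty)$ *admissible* if $0\in Y$, $Y\ne\{0\}$, and every nonzero $y\in Y$ satisfies

$$y=\frac{1+y'+y''}{2}\quad\text{for some }y',y''\in Y.\tag{2}$$

The numbers $y,y',y''$ need not be distinct. Let $\mathcal X=\{\max Y:Y\text{ admissible}\}$.

**Theorem 1 (Classification).** *For every finite game, either $0\le R_n=O(\log^2n)$, or there is a rational $x\in\mathcal X$ such that for all large $n$,*

$$c\,n^{1/(1+x)}\le R_n\le C\,n^{1/(1+x)}\log^2n.\tag{3}$$

*Conversely, for every $x\in\mathcal X$, some finite game with deterministic binary signals satisfies (3).*

## IV. The Exponent Across Four Frameworks

Polyhedral geometry defines a modulus $\Phi$. A testing argument and an information argument bound the regret from both sides in terms of $\Phi$. Semialgebraic geometry then restricts its exponent.

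### A. Polyhedral Structure

All piecewise affine functions below are continuous and have finitely many pieces.

**Lemma 1 (Product form).** *There are affine functions $w_1,\dots,w_N$ with $V^*=\min_jw_j$. There are also a finite set $I$ and nonnegative piecewise affine functions $b_v,g_v$ such that*

$$G(\pi,s)=\sum_{v\in I}b_v(s)\,g_v(\pi).\tag{4}$$

*Proof.* The graph of $V(\pi,\cdot)$ is the upper boundary of $\operatorname{conv}\{(S_z,L(\pi,z))\}$. Hence its affine pieces are convex hulls of subsets of $\{S_z\}$. Cut $\mathcal S$ along the facet hyperplanes of all such hulls that have full dimension in $\mathcal S$. On each resulting cell, $V(\pi,\cdot)$ is affine for every $\pi$.

For each vertex $v$ of a cell, $V(\cdot,v)$ is a maximum of finitely many linear functions. Subdivide $\Delta(A)$ so that all the $V(\cdot,v)$ are affine on each piece. Every $V(\cdot,s)$ is a convex combination of them, so it is minimized at a vertex of this subdivision. Thus $V^*$ is a finite minimum of concave piecewise affine functions, which proves the first claim.

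Refine the cells to a triangulation on whose simplices $V^*$ is also affine. Let $I$ be its vertex set, let $b_v(s)$ be the barycentric coordinates of $s$, and put $g_v=G(\cdot,v)$. ∎

Fix any representation (4), not necessarily this one. A *configuration* is a tuple $\xi=(s^v)_{v\in I}\in\mathcal S^I$. Put

$$\Gamma_\xi(\pi)=\sum_vb_v(s^v)g_v(\pi),\qquad h_a(\xi)=\max_{v,w}H^2(s^v_a,s^w_a).$$

For $J\subseteq I$, let $\Pi_J=\{\pi:g_v(\pi)=0\text{ for all }v\in J\}$. Define

$$d(\xi)=\max_{J:\ \Pi_J=\emptyset}\ \min_{v\in J}b_v(s^v),\qquad c_a(\xi)=\max_{J:\ \Pi_J\subseteq\{\pi_a=0\}}\ \min_{v\in J}b_v(s^v),$$

where an empty maximum is $0$. These functions are piecewise affine, and $d\le c_a$. The next lemma shows that $d$ is the unavoidable cost of not knowing which $s^v$ is true, while $c_a$ is the price of action $a$.

**Lemma 2 (Prices).** *For every configuration $\xi$:*

1. *Every $\pi$ satisfies $\Gamma_\xi(\pi)\ge\kappa\,(d+\sum_a\pi_ac_a)$.*
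2. *Some $\pi$ satisfies $\Gamma_\xi(\pi)\le Cd$.*
3. *For each $a$, some $\pi$ satisfies $\pi_a\ge\kappa$ and $\Gamma_\xi(\pi)\le Cc_a$.*

*Proof.* If $\Pi_J=\emptyset$, then $\sum_{v\in J}g_v\ge c$ by compactness. If $\Pi_J\subseteq\{\pi_a=0\}$, then $\sum_{v\in J}g_v(\pi)\ge c\pi_a$, since it suffices to check the finitely many vertices of the affine pieces. Therefore $\Gamma_\xi(\pi)$ is at least a constant times each of $d$ and $\pi_ac_a$. Averaging gives claim 1.

For claim 3, take $J=\{v:b_v(s^v)>c_a\}$. By the definition of $c_a$, the set $\Pi_J$ contains a point with $\pi_a>0$. Fix one such point in advance for each of the finitely many pairs $(J,a)$ that admit one. At this point only terms with $b_v(s^v)\le c_a$ contribute to $\Gamma_\xi$. Claim 2 follows in the same way from $J=\{v:b_v(s^v)>d\}$. ∎

Define the modulus

$$\Phi(\tau)=\max\{d(\xi):\ h_a(\xi)\le\tau\,c_a(\xi)\text{ for all }a\},\qquad\tau>0.\tag{5}$$

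It is the largest cost of ignorance when no action gives more than $\tau$ units of information per unit of price. The feasible set is compact and contains the constant configurations.

We use two standard facts [14]. Semialgebraic families of nonempty sets have semialgebraic selections. A bounded semialgebraic function of $\tau$ has, near $0^+$, a convergent Puiseux expansion with nonnegative rational exponents.

The function $\Phi$ is nondecreasing and semialgebraic. Any limit of feasible configurations as $\tau\to0$ is constant. A constant configuration has $\min_\pi\Gamma_\xi(\pi)=0$, and hence $d=0$ by Lemma 2. So $\Phi(\tau)\to0$, and exactly one of the following holds for small $\tau$:

$$\Phi(\tau)=0,\qquad\text{or}\qquad\Phi(\tau)\asymp\tau^x\ \text{ for a rational }x>0.\tag{6}$$

### B. Testing Lower Bound

**Proposition 1.** *Always $R_n\ge0$. If $\Phi(\tau)\asymp\tau^x$, then $R_n\ge c\,n^{1/(1+x)}$ for large $n$.*

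*Proof.* Fix a learner with worst-case regret $R$. Given $s\in\mathcal S$, let the opponent draw $z_t$ from a member of the fiber of $s$ that attains $V(\pi_t,s)$. Each signal then has conditional law $s_{a_t}$, and $\mathbb E S_{z_t}=s$. Concavity of $V^*$ gives

$$0\le\mathbb E_s\sum_tG(\pi_t,s)\le R.\tag{7}$$

Let $\xi$ attain $\Phi(\tau)$. Put $M=|I|$ and $K=\kappa/(4M^2\tau)$, and suppose that $n\kappa\Phi(\tau)>K$. Call round $t$ *live* if $\sum_{r\le t}\Gamma_\xi(\pi_r)\le K$. This is decided before $o_t$ is drawn. Set

$$\Lambda_v=\sum_{t\text{ live}}b_v(s^v)g_v(\pi_t)\in[0,K].$$

By Lemma 2, some round is not live. Since $\Gamma_\xi\le C$, every path has $\sum_v\Lambda_v\ge K-C$. By (4) and (7), $\mathbb E_{s^v}\Lambda_v\le R$.

Compare the laws of the live observations under $s^v$ and $s^w$. On every path, their one-step squared Hellinger distances sum to at most

$$\sum_{t\text{ live}}\sum_a\pi_{t,a}h_a\le\frac\tau\kappa\sum_{t\text{ live}}\Gamma_\xi(\pi_t)\le\frac1{4M^2}.$$

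The same bound holds for $H^2$ between the two laws. This follows by backward induction on the affinity $\sum\sqrt{pq}=1-H^2/2$, using $(1-\alpha)(1-\beta)\ge1-\alpha-\beta$ for $\alpha,\beta\ge0$. So their total variation distance is at most $1/(2M)$.

Each $\Lambda_v$ is a function of the live observations. Hence, for any fixed $w$,

$$K-C\le\sum_v\mathbb E_{s^w}\Lambda_v\le MR+K/2.$$

Take $\tau=C'n^{-1/(1+x)}$, with $C'$ large enough that $n\kappa\Phi(\tau)>K$. ∎

### C. Information-Theoretic Upper Bound

**Lemma 3 (One round).** *For all $s^1,\dots,s^N\in\mathcal S$ and $\tau>0$, some $\pi$ satisfies*

$$\max_jG(\pi,s^j)\le C\Phi(\tau)+\frac C\tau\sum_a\pi_a\max_{i,j}H^2(s^i_a,s^j_a).\tag{8}$$

*Proof.* For each $v$, let $s^v$ maximize $b_v$ among the given points. Then $G(\pi,s^j)\le\Gamma_\xi(\pi)$ for all $j$. If $\xi$ is feasible in (5), use claim 2 of Lemma 2. Otherwise some action has $c_a<h_a/\tau$, and claim 3 applies. ∎

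**Proposition 2.** *For all $n\ge2$ and $\tau>0$,*

$$R_n\le C\big(1+n\Phi(\tau)+\tau^{-1}\log^2n\big).$$

*Proof.* Both players have finitely many deterministic strategies. By the minimax theorem, it suffices to find a good reply to a known distribution over the opponent's deterministic strategies $\theta$.

*Step 1: a smoothed label.* Let $U^*$ be the first index minimizing $\sum_tw_j(S_{z_t})$. Let $U=U^*$ with probability $1-1/n$, and let $U$ be uniform on $\{1,\dots,N\}$ otherwise. With $B=\log(nN)$,

$$e^{-B}\le P(U=j\mid\theta,o_1,\dots,o_n)\le1.\tag{9}$$

*Step 2: the learner.* Let $\mathcal F_t$ be generated by $o_1,\dots,o_t$. We want $\pi_t$ to satisfy (8) for the points

$$s_t^j=\mathbb E[S_{z_t}\mid\mathcal F_{t-1},U=j].$$

These points depend on the learner's policy, so we use a fixed point. For each $t\le n$ and each history $f$ of length $t-1$, take variables $\pi_f\in\Delta(A)$ and $s_f^1,\dots,s_f^N\in\mathcal S$. Map them to all $(\tilde\pi,\tilde s)$ such that $\tilde\pi_f$ satisfies (8) for $(s_f^j)_j$, and $\tilde s_f^j\in\mathcal S$ satisfies

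$$P_\pi(f,U=j)\,\tilde s_f^j=\mathbb E_\pi[S_{z_t}\mathbf 1\{f,\,U=j\}].$$

This correspondence has a closed graph. Its values are nonempty by Lemma 3, and convex because $G$ is convex in $\pi$. Kakutani's theorem gives the required policy.

*Step 3: regret.* Given $\mathcal F_{t-1}$, the action $a_t$ is independent of $z_t$. So $\mathbb EL(a_t,z_t)\le\mathbb EV(\pi_t,S_{z_t})$. Replacing $U^*$ by $U$ changes the expected benchmark by at most $C$. The regret is therefore at most

$$C+\sum_t\mathbb E\big[V(\pi_t,S_{z_t})-w_U(S_{z_t})\big]\le C+\sum_t\mathbb E\,G(\pi_t,s_t^U).\tag{10}$$

The inequality conditions on $(\mathcal F_{t-1},U)$ and uses concavity of $V(\pi_t,\cdot)$ together with $w_U\ge V^*$.

*Step 4: information.* Let $P$ be the law of $(\theta,o_1,\dots,o_n)$ and let $P_j$ be its law given $U=j$. Let $p_t$ and $p_t^j$ be the laws of $o_t$ given $\mathcal F_{t-1}$ under $P$ and $P_j$. Write $\pi\otimes s$ for the law $(a,\sigma)\mapsto\pi_as_a(\sigma)$, and put

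$$\eta_t^j=H^2(\pi_t\otimes s_t^j,\ p_t).$$

By (9), $\mathrm{KL}\big(P_j(\cdot\mid\mathcal F_{t-1})\,\|\,P(\cdot\mid\mathcal F_{t-1})\big)\le B$. Discarding $\theta$ by data processing and applying the chain rule gives

$$\mathbb E_j\Big[\sum_{r\ge t}\mathrm{KL}(p_r^j\,\|\,p_r)\ \Big|\ \mathcal F_{t-1}\Big]\le B.$$

Now apply the chain rule with $\theta$ retained. Under $P$, the law of $o_r$ given $(\theta,\mathcal F_{r-1})$ is $\pi_r\otimes S_{z_r}$. Average over $\theta$ under $P_j(\cdot\mid\mathcal F_{r-1})$. Joint convexity of KL gives

$$\mathbb E_j\Big[\sum_{r\ge t}\mathrm{KL}(p_r^j\,\|\,\pi_r\otimes s_r^j)\ \Big|\ \mathcal F_{t-1}\Big]\le B.$$

By the triangle inequality for $H$, these two bounds imply $\mathbb E_j[\sum_{r\ge t}\eta_r^j\mid\mathcal F_{t-1}]\le4B$ for every $t$.

To pass from $P_j$ to $P$ we use Khas'minskii's moment argument. Each $\eta_t^j$ is $\mathcal F_{t-1}$-measurable, so summing out the last index repeatedly gives

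$$\mathbb E_j\Big(\sum_t\eta_t^j\Big)^k\le k!\ \mathbb E_j\sum_{t_1\le\dots\le t_k}\eta_{t_1}^j\cdots\eta_{t_k}^j\le k!\,(4B)^k.$$

Hence $\mathbb E_j\exp\big(\sum_t\eta_t^j/(8B)\big)\le2$. By (9), $P\le e^BP_j$. Jensen's inequality then yields

$$\mathbb E\sum_t\eta_t^j\le8B(B+\log2).\tag{11}$$

Finally,

$$\sum_a\pi_{t,a}\max_{i,j}H^2(s^i_{t,a},s^j_{t,a})\le\sum_{i,j}H^2(\pi_t\otimes s_t^i,\pi_t\otimes s_t^j)\le4N\sum_j\eta_t^j.$$

Combining this with (8), (10) and (11) proves the claim. ∎

### D. Semialgebraic Rigidity

**Proposition 3.** *If $\Phi(\tau)\asymp\tau^x$, then $x\in\mathcal X$.*

*Proof.* Select a semialgebraic maximizer in (5) and expand it as

$$\xi(\tau)=\sum_{l\ge0}\tau^{e_l}\xi_l,\qquad0=e_0<e_1<\cdots.$$

For small $\tau$ it stays in one polytope $\mathcal P\subseteq\mathcal S^I$ on which $d$ and all $c_a$ are affine. Consider the following finite family of affine functions:

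- functions whose nonnegativity defines $\mathcal P$;
- the functions that agree on $\mathcal P$ with $d$ and with each $c_a$;
- $D=s^v_a(\sigma)-s^w_a(\sigma)$ and $p=s^v_a(\sigma)+s^w_a(\sigma)$, for each $(v,w,a,\sigma)$.

For a member $f$, write $f(\xi(\tau))=\sum_lf_l\tau^{e_l}$. If this series is nonzero, let $l(f)$ be its first nonzero index. Let $\ell$ be the largest of these indices. We have $e_{l(d)}=x$, and $l(c_a)\le l(d)$ because $c_a\ge d>0$.

For each $(v,w,a,\sigma)$ whose $D$ has a nonzero series, $|D|\le p$ gives $l(p)\le l(D)$. Moreover, (1) and (5) show that $y=e$ satisfies

$$2y_{l(D)}\ge1+y_{l(c_a)}+y_{l(p)}.\tag{12}$$

Now take any $0=y_0\le y_1\le\dots\le y_\ell$ satisfying all the constraints (12), and define

$$\xi^y(\tau)=\sum_{l\le\ell}\varepsilon^l\tau^{y_l}\xi_l,\qquad0<\tau\le1.$$

Members of the family with zero series vanish on $\xi^y(\tau)$. Every other member satisfies, uniformly in $\tau$,

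$$f(\xi^y(\tau))=\varepsilon^{l(f)}\tau^{y_{l(f)}}\big(f_{l(f)}+O(\varepsilon)\big).$$

For a small fixed $\varepsilon>0$, all signs are therefore preserved, and $\xi^y(\tau)\in\mathcal P$. By (1) and (12), this configuration satisfies $h_a\le C\tau c_a$ for every $a$. Thus $\Phi(C\tau)\ge c\,\tau^{y_{l(d)}}$, which forces $y_{l(d)}\ge x$.

Among these vectors $y$, consider the nonempty compact set with $y_l\le e_l$ for all $l$. Choose a vector in it that minimizes $\sum_ly_l$. Then $y_{l(d)}=x$. Put $Y=\{y_l:y_l\le x\}$.

Let $\gamma\in Y$ be nonzero. Some constraint (12) with $y_{l(D)}=\gamma$ must be tight. Otherwise we could slightly lower all coordinates equal to $\gamma$, preserving the ordering and every constraint. In a tight constraint, $y_{l(c_a)}\le x$ and $y_{l(p)}\le\gamma$, so both numbers belong to $Y$. This is (2). Hence $Y$ is admissible, with maximum $x$. ∎

## V. Attaining Every Exponent

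### A. A Game Built from Auxiliary Channels

**Proposition 4.** *For each $x\in\mathcal X$, some game with deterministic binary signals has a representation (4) with $\Phi(\tau)\asymp\tau^x$.*

*Proof.* Let $Y=\{0=y_0<y_1<\dots<y_m=x\}$ be admissible. For each $j\ge1$ choose indices $\alpha(j)\ge\beta(j)$ with $2y_j=1+y_{\alpha(j)}+y_{\beta(j)}$. Then

$$y_{\beta(j)}+\tfrac12\le y_j\le y_{\alpha(j)}+\tfrac12.\tag{13}$$

In particular $\beta(j)<j$. Channel $\alpha(j)$ will control the price of channel $j$, and channel $\beta(j)$ its noise.

*Step 1: the game.* An outcome contains bits $X=(X_j,X_j')_{j\le m}$. For each $j$ there are four actions. Two *probes* reveal $X_j$ and $X_j'$ respectively. Two actions $f_j^+,f_j^-$ give a constant signal. Thus $\mathcal S$ is identified with the cube of means $s=(q_j,q_j')_{j\le m}$. Put

$$u_j=q_j'-q_j,\qquad Q_j=\sum_{l:\beta(l)=j}q_l,\qquad b_j^\pm(s)=(\pm u_j-Q_j)_+.$$

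For $0\le j\le m$, let $E_j(\pi)$ be the total mass on probes of the channels $l$ with $\alpha(l)=j$. For $j\ge1$, put

$$g_j^\pm(\pi)=\pi(f_j^\mp)+\big(E_j(\pi)-\pi(f_j^\pm)\big)_+\in[0,1].$$

An outcome also contains bits $\chi_j^\pm$ that no action reveals. The loss is

$$L(\pi,(X,\chi))=E_0(\pi)-\sum_{j,\pm}b_j^\pm(X)\Big[1-\pi(f_j^\mp)-\chi_j^\pm\big(E_j(\pi)-\pi(f_j^\pm)\big)\Big].$$

This is affine in $\pi$, so it defines a loss matrix.

*Step 2: the floor.* We claim that

$$V(\pi,s)=E_0(\pi)-\sum_{j,\pm}b_j^\pm(s)\big(1-g_j^\pm(\pi)\big).\tag{14}$$

Maximizing the loss over $\chi$ gives the right side evaluated at $X$. That expression is concave in $s$, which proves "$\le$". For equality we need random bits with mean $s$ such that $\mathbb Eb_j^\pm(X)=b_j^\pm(s)$ for all $j$ and both signs.

First fix $j$. Take $W$ uniform on the circle $[0,1)$, and set $X_j=\mathbf 1\{W<q_j\}$ and $X_j'=\mathbf 1\{W<q_j'\}$. These bits differ on an arc $F$ of length $|u_j|$. Starting at the beginning of $F$, lay arcs of lengths $q_l$ end to end, one for each $l$ with $\beta(l)=j$. Let $X_l$ indicate that $W$ lies in the corresponding arc.

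If $Q_j\le|u_j|$, then $\sum_lX_l\le\mathbf 1_F$. Otherwise $\sum_lX_l\ge\mathbf 1_F$. In either case, each of the two variables $\pm(X_j'-X_j)-\sum_lX_l$ has constant weak sign. So taking its positive part commutes with expectation.

These local laws can be joined. Draw the bits $X_j$ with $\beta(j)=0$ independently, with means $q_j$. Then, for $j=1,\dots,m$, draw $X_j'$ and $(X_l)_{\beta(l)=j}$ from the $j$th local law conditioned on $X_j$. Since $\beta(j)<j$, the bit $X_j$ is already available and has the correct mean. This proves (14).

At each $s$, one of $b_1^+,b_1^-$ vanishes. The pure action $f_1^\pm$ makes $E_0$ and every $g$ except $g_1^\mp$ vanish. Hence $V^*=-\sum_{j,\pm}b_j^\pm$ and

$$G(\pi,s)=E_0(\pi)+\sum_{j,\pm}b_j^\pm(s)\,g_j^\pm(\pi).$$

This is (4) with $I=\{0\}\cup\{(j,\pm):1\le j\le m\}$, $b_0=1$ and $g_0=E_0$.

*Step 3: prices.* For a configuration, let $\delta_0=1$ and $\delta_j=\min_\pm b_j^\pm(s^{j,\pm})\le1$.

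The equations $g_j^+=g_j^-=0$ force $\pi(f_j^+)=\pi(f_j^-)=E_j=0$. In particular $\Pi_I=\emptyset$. If $J$ omits $(j,\mp)$, then $\Pi_J$ contains $f_j^\pm$. It also contains the equal mixture of $f_j^\pm$ with any probe counted in $E_j$. If $J$ omits $0$, then $\Pi_J$ contains every probe counted in $E_0$. It follows that

$$d=\min_{j\ge1}\delta_j,\qquad c_a=\delta_{\alpha(l)}\ \text{ for both probes }a\text{ of channel }l.$$

The other actions have $h_a=0$.

*Step 4: lower bound on $\Phi$.* Consider two points $s^+,s^-$ with

$$q_l=\frac{\tau^{y_{\beta(l)}}}{2m},\qquad q_l'=q_l\pm\tau^{y_l}.$$

By (13), they lie in the cube for small $\tau$. Set $s^{j,\pm}=s^\pm$ and $s^0=s^+$. Then $Q_j\le\tau^{y_j}/2$, so $\delta_j\ge\tau^{y_j}/2$. By (1), the probes of channel $l$ satisfy

$$h_a\le4\tau^{2y_l}/q_l=8m\,\tau^{1+y_{\alpha(l)}}\le16m\,\tau c_a.$$

Thus $\Phi(16m\tau)\ge\tau^x/2$.

*Step 5: upper bound on $\Phi$.* Let $\tau\le1$, and take a feasible configuration with $d>0$. Let $\omega_j$ be the maximum minus the minimum of $u_j$ over its members, and put $\omega_0=1$. Each $u_j$ takes both signs. Hence $|u_j|\le\omega_j$ at every member, and $\delta_j\le\omega_j$.

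Fix $l\ge1$ and abbreviate $\alpha=\alpha(l)$, $\beta=\beta(l)$. Some member has $q_l\le\omega_\beta$. This is trivial if $\beta=0$, and otherwise $q_l\le Q_\beta<u_\beta\le\omega_\beta$ at $s^{\beta,+}$. At that member, both $q_l$ and $q_l'$ are at most $\omega_\beta+\omega_l$.

Both probes of channel $l$ have $h_a\le h:=\tau\omega_\alpha$. The inequality $|\sqrt{p'}-\sqrt p|\le\sqrt h$ implies $|p'-p|\le2\sqrt{hp}+h$. Comparing every member with the one just found gives

$$\omega_l\le8\sqrt{h(\omega_\beta+\omega_l)}+4h.$$

Since $8\sqrt{h\omega_l}\le\omega_l/2+32h$, we obtain $\omega_l\le16\sqrt{h\omega_\beta}+72h$.

Put $\rho_l=\omega_l/\tau^{y_l}$, so that $\rho_0=1$. By (2) and (13),

$$\rho_l\le16\sqrt{\rho_\alpha\rho_\beta}+72\sqrt\tau\,\rho_\alpha.$$

Let $\rho=\max_{0\le l\le m}\rho_l$ and $r_l=\max(\rho_l/\rho,\tau)$. Then $r_l\le88\sqrt{r_{\beta(l)}}$ for $l\ge1$.

Start at an index with $r_l=1$ and apply $\beta$ repeatedly. We reach $0$ within $m$ steps, so $r_0\ge c$ for a constant depending only on $m$. For $\tau<c$, this says that $\rho\le1/c$. Hence $d\le\omega_m\le C\tau^x$. ∎

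### B. Proof of Theorem 1

If $\Phi(\tau)=0$ for some $\tau>0$, Propositions 1 and 2 give $0\le R_n=O(\log^2n)$. Otherwise (6) supplies a rational $x>0$, which lies in $\mathcal X$ by Proposition 3. Proposition 1 gives the lower bound in (3). Proposition 2 with $\tau=n^{-1/(1+x)}$ gives the upper bound. Both propositions hold for any representation (4), so Proposition 4 gives the converse. ∎

### C. Regret Regimes

**Corollary 1.** *Among finite games, with random or with deterministic signals:*

1. *The exponents above $1/2$ are exactly $2^m/(2^{m+1}-1)$ for $m\ge1$.*
2. *The exponents $1/2$ and $8/17$ occur, and none lies strictly between them.*
3. *Every rational in $(0,2/5]$ is an exponent.*

*Proof.* Nonzero elements of an admissible set are at least $1/2$. If $0<y<1$, then $y'+y''<1$ in (2). So one of them is $0$ and the other is $2y-1<y$. By induction, $y=1-2^{-m}$ for some $m$. Conversely, $\{1-2^{-j}:0\le j\le m\}$ is admissible. This proves claim 1.

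The sets $\{0,1\}$ and $\{0,\frac12,\frac34,\frac98\}$ are admissible. Suppose that an admissible set has maximum $x\in(1,\frac98)$. Then $y'+y''=2x-1\in(1,\frac54)$. Neither term is $0$, because $2x-1>x$. So both lie in $[\frac12,\frac34)$, and both equal $\frac12$ by the first paragraph. Their sum is then $1$, a contradiction. This proves claim 2.

For a rational $x\ge\frac32$ with denominator $k$, take

$$Y=\{0,\tfrac12\}\cup\big([1,x]\cap\tfrac1{2k}\mathbb Z\big).$$

For $(y',y'')$ use $(0,2y-1)$ when $y\le\frac54$, use $(\frac12,2y-\frac32)$ when $\frac54<y\le\frac32$, and use $(y-\frac12,y-\frac12)$ when $y>\frac32$. This proves claim 3. ∎

## VI. Examples

The table lists some games given by Proposition 4.

| Admissible set | Actions | Regret exponent |
|---|---|---|
| $\{0,\frac12\}$ | 4 | $2/3$ |
| $\{0,\frac12,\frac34\}$ | 8 | $4/7$ |
| $\{0,\frac12,\frac34,\frac78\}$ | 12 | $8/15$ |
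| $\{0,1\}$ | 4 | $1/2$ |
| $\{0,\frac12,\frac34,\frac98\}$ | 12 | $8/17$ |
| $\{0,\frac12,\frac32\}$ | 8 | $2/5$ |
| $\{0,1,2\}$ | 8 | $1/3$ |

Exponents strictly between $0$ and $1/2$ have no counterpart for ordinary regret, so we explain the $2/5$ game informally. This explanation is not part of the proof.

A learner with regret budget $R$ can measure $u_1$ to accuracy $R^{-1/2}$. If it finds the sign of $u_1$, one of $f_1^\pm$ has zero gap. If it finds that $q_2>|u_1|$, both have zero gap. Only when $q_2\lesssim R^{-1/2}$ must it learn the sign of $u_2$. In that case channel 2 has small variance, and learning the sign costs about $\sqrt{nq_2}\lesssim n^{1/2}R^{-1/4}$. Equating this with $R$ gives $R=n^{2/5}$.

## VII. Discussion and Conclusion

We have determined the exponents at which the floor of a finite feedback channel can be approached. With a sufficient channel, Rustichini's regret is ordinary regret and the classical classification applies. With an insufficient one, the price and the noise of each auxiliary channel can depend on other channels, and recursion (2) describes all the resulting exponents.

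Two limitations remain. First, the bounds differ by a factor $\log^2n$. Second, the lower bound lets the opponent adapt within a fiber. It therefore also covers the formulation in which $s_1,\dots,s_n$ are fixed in advance and the learner is charged $V(\pi_t,s_t)$. The upper bound covers that formulation too, by the argument for (7). If instead the outcomes are fixed in advance and only realized losses are charged, we claim only the upper bound.
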